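# A Polynomial-Time Algorithm for Concave Single Asset Problems with Exponentially Large Capacity and Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infinite-horizon management of one storable asset with Markov information and concave contributions. We show that an exactly optimal policy can be found with a number of arithmetic operations that is polynomial in the number of information states, the size of the per-period flows and the *logarithm* of the capacity. The count does not depend on the discount factor. In the bit model, we obtain an $\varepsilon$-optimal policy in polynomial time when the capacity, the discount factor and $\varepsilon$ are all written in binary. The algorithm rests on two facts. Every threshold policy is optimal for some vector of prices, and the largest discrepancy between those prices and the true ones reveals on which side one optimal threshold lies. The problem becomes NP-hard if concavity is dropped, and #P-hard if the flows are written in binary.

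## 1 Introduction

We give an algorithm that solves concave single asset problems without enumerating their asset levels. A manager holds between $0$ and $B$ units of an asset and watches an exogenous Markov chain with $m$ states. The chain determines prices, demands, supplies and holding costs. In each period the manager buys or sells, in amounts that are either unlimited or limited by numbers no larger than $\Delta$. Contributions are concave and are discounted by a factor $\gamma$.

Capacitated inventories, energy stores, cash balances and controlled queues take this form. In many of them, both the capacity $B$ and the effective horizon $1/(1-\gamma)$ are enormous compared with what happens in one period. Examples are a seasonal reservoir operated every few minutes, a queue in heavy traffic and a fine discretization of a continuous-time model. Such a problem has a short description but exponentially many states.

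Nascimento & Powell (2007) stress that even a scalar asset level can make dynamic programming impractical. They use concavity to learn the slopes of the value function without exploration and prove almost sure convergence, leaving the rate open (see also Nascimento & Powell (2013)). Liang et al. (2026) prove regret bounds for exploration-free methods under tabular or linear representations. A more basic question remains, even when the distribution is known: does concavity remove the computational dependence on the number of asset levels? Linear programming is polynomial in $B$, and the bounds for policy iteration in Ye (2011) are polynomial in $B$ and $1/(1-\gamma)$. Both are exponential in the length of the input.

We answer the question affirmatively. An optimal policy is described by $n$ thresholds, one for each price $P_j$ at which the asset can be traded in each information state. The difficulty is that each threshold depends on all the others, so a nested search takes on the order of $(\log B)^n$ steps. Given any trial thresholds $\theta$, we compute *implied prices* $z^\theta$ under which they are exactly optimal, and select

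$$j\in\arg\max_i |z^\theta_i-P_i|.$$

The sign of $z^\theta_j-P_j$ tells us whether the optimal $j$th threshold lies above or below $\theta_j$, however wrong the other thresholds are. About $n\log_2 B$ trials therefore suffice.

The proof uses the monotonicity and nonexpansiveness of the dynamic programming operator on slopes. These are the properties around which Nascimento & Powell (2007) build their analysis. Several other ingredients are borrowed. Finding the price that makes a policy optimal is the idea behind the indices of Whittle (1988) and Niño-Mora (2002), where one scalar price is calibrated. Our inner loop is a nested form of the method of Chandrasekaran (1970). Evaluating a fixed policy by repeated doubling is standard for quasi-birth-death processes (Latouche & Ramaswami (1993), Ye & Li (1994)); see Etessami et al. (2010) for the complexity of these uncontrolled models. The new ingredients are the vector of implied prices and the cut that it certifies.

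Three lines of work come closest to ours. First, the approximation schemes of Halman et al. (2009, 2014) and Halman & Nannicini (2019) depend logarithmically on $B$ and allow flows in binary. They are polynomial in the horizon and in $1/\varepsilon$, whereas we depend on the logarithms of both. Second, for uncapacitated inventories with Markov demand, base-stock levels can be found one after another (Song & Zipkin (1993), Chen & Song (2001)). With an order limit, computation has relied on value iteration (Aviv & Federgruen (1997)) or simulated gradients (Kapuściński & Tayur (1998)). Third, our problems are closely related to one-counter Markov decision processes (Brázdil et al. (2010)). For those, Brázdil et al. (2013) approximate termination values in exponential time, and Ajdarów et al. (2025) verify and synthesize interval strategies in polynomial space. We know of no earlier algorithm for our class that is simultaneously polynomial in $m$, $\log B$ and $\log\frac1{1-\gamma}$, even when $\Delta=1$.

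The paper contributes: a) an algorithm that finds an optimal policy after at most $n\log_2(B+1)+1$ trial policies, for every discount factor; b) a polynomial implementation, exact in the arithmetic model and accurate to any requested number of bits in the bit model; and c) extensions to average reward and unbounded storage, together with hardness results that delimit the class.

Section 2 defines the model and section 3 states the algorithm. Section 4 contains the analysis. Section 5 treats an inventory system, and section 6 concludes.

## 2 The Problem Class and Its Model

The information state $w$ lies in a set $\mathcal W$ of size $m$. The asset level $R$ lies in $\{0,\dots,B\}$, where $B\ge1$. After observing $(w,R)$, the manager chooses an integer net trade $x\in[-a_w,b_w]$ with $0\le R+x\le B$ and collects

$$u_w(x)+h_w(R+x).$$

The information then moves to a state $w'$, independently of the decision. Let $\Gamma_{ww'}\ge0$ be the probability of this move multiplied by the discount factor. Each row of $\Gamma$ sums to at most $\gamma<1$. The optimal pre-decision and post-decision value functions satisfy

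$$Q^*_w(R)=\max_x\{u_w(x)+V^*_w(R+x)\},\qquad V^*_w(R)=h_w(R)+\sum_{w'}\Gamma_{ww'}Q^*_{w'}(R).\tag{1}$$

A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of $Q^*$ in every state. We make two assumptions, in which $\Delta\ge1$ is an integer.

- **(A1)** Each trading contribution $u_w$ is concave and piecewise linear, with integer breakpoints in $[-\Delta,\Delta]$. Each of $a_w$ and $b_w$ either lies in $\{0,\dots,\Delta\}$ or equals $B+2\Delta$. The latter value stands for "no limit".
- **(A2)** Each holding contribution $h_w$ is concave and piecewise linear with integer breakpoints. These breakpoints may lie anywhere in $[0,B]$, and there are $s$ of them in total.

If the underlying decision is a vector, $u_w(x)$ is the best contribution among decisions whose net effect is $x$. The level enters only through its bounds and through $h_w$. Rates that depend on the level, such as proportional leakage, are outside the class.

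Any nonnegative $\Gamma$ with spectral radius below one can be brought to this form by the rescaling of Veinott (1969). Let $t=(I-\Gamma)^{-1}\mathbf 1$. Divide the contributions and values of state $w$ by $t_w$, and replace $\Gamma_{ww'}$ by $\Gamma_{ww'}t_{w'}/t_w$. Equation (1) is preserved, and row $w$ now sums to $1-1/t_w$. Hence the model also covers finite horizons and periods made of several undiscounted steps.

Cut the interval $[-a_w,b_w]$ at $0$ and at the breakpoints of $u_w$, and call the pieces *tiers*. Tier $j$ belongs to a state $w_j$ and has a length $\ell_j\ge1$. Its *price* $P_j$ is minus the slope of $u_{w_j}$ on it. Let $n\ge1$ be the total number of tiers, so that $n\le m(2\Delta+2)$.

We work with the slopes $v_w(r)=V_w(r)-V_w(r-1)$ and $g_w(r)=h_w(r)-h_w(r-1)$, for $r=1,\dots,B$. All norms are maximum norms. Put

$$M=\max\{1,\ \|P\|,\ \|g\|/(1-\gamma)\},$$

and adopt the conventions $v_w(0)=M$ and $v_w(B+1)=-M$.

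Given slopes $v$ and a price vector $z\in\mathbb R^n$, the *entries* of state $w$ are $v_w(1),\dots,v_w(B)$, together with a block of $\ell_j$ copies of $z_j$ for each tier $j$ of $w$. We arrange these $B+a_w+b_w$ numbers in two ways.

- The *sorted list* $\sigma_w(v,z)$ puts them in nonincreasing order.
- For thresholds $\theta\in\{0,\dots,B\}^n$, the *$\theta$-list* $\lambda^\theta_w(v,z)$ keeps the slopes in the order of their indices. It places the block of tier $j$ in the gap between indices $\theta_j$ and $\theta_j+1$. Blocks in the same gap appear in nonincreasing order of their true prices $P_j$, with ties broken in a fixed way.

Square brackets select an element of a list.

The *threshold policy* $\pi^\theta$ moves from $(w,R)$ to the level equal to the number of slopes among the first $R+b_w$ positions of the $\theta$-list. This move is feasible for every $\theta$. With a single buying tier, for example, the new level is the median of $R$, $\theta_j$ and $R+b_w$. This is the usual rule of ordering up to $\theta_j$ as far as the limit permits.

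## 3 The Implied Price Bisection Algorithm

Fix $\theta$ and consider the linear equations

$$v_w(r)=g_w(r)+\sum_{w'}\Gamma_{ww'}\,\lambda^\theta_{w'}(v,z)[r+b_{w'}],\qquad w\in\mathcal W,\quad 1\le r\le B.\tag{2}$$

The right side is a contraction in $v$, so there is a unique solution $v^{\theta,z}$, which is affine in $z$. We need only the two slopes adjacent to each threshold:

$$U_j(z)=v^{\theta,z}_{w_j}(\theta_j),\qquad L_j(z)=v^{\theta,z}_{w_j}(\theta_j+1).$$

The *implied prices* $z^\theta$ are the solution of

$$z_j=\operatorname{med}\{L_j(z),\,P_j,\,U_j(z)\},\qquad j=1,\dots,n,\tag{3}$$

where med denotes the median. Proposition 2 shows that the solution is unique. In words, each price is moved just far enough to lie between the slopes on the two sides of its threshold.

Call an affine function $\alpha+\sum_i\beta_iy_i$ *admissible* if

$$\beta_i\ge0\ \text{ for all } i,\qquad \sum_i\beta_i\le\gamma,\qquad |\alpha|+M\sum_i\beta_i\le M.$$

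The last condition says that the function maps the cube $\|y\|\le M$ into $[-M,M]$. Two functions are *$\delta$-close* if they differ by at most $\delta$ on this cube. The right sides of (2) are admissible functions of $(v,z)$, and so are the constants $P_j$ and $\pm M$.

Figure 1 states the algorithm. The choice $\delta=0$ gives the exact version.

---

**STEP 0:** Choose $\delta\ge0$ and set $\tau=3\delta/(1-\gamma)^2$. Set $I_j=\{0,\dots,B\}$ for every tier $j$.

**STEP 1:** Let $\theta_j$ be the midpoint of $I_j$, rounded down.

**STEP 2:** Compute admissible functions $\hat U_j,\hat L_j$ that are $\delta$-close to $U_j,L_j$. Tiers in the same gap use the same functions.

**STEP 3:** Compute the implied prices.

- **3a:** Set $J^U=\emptyset$.
- **3b:** Set $J^L=\emptyset$.
- **3c:** Solve $z_j=\hat U_j(z)$ for $j\in J^U$, $z_j=\hat L_j(z)$ for $j\in J^L$, and $z_j=P_j$ for all other $j$.
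- **3d:** If some $j\notin J^U\cup J^L$ has $\hat L_j(z)>P_j$, add it to $J^L$ and go to 3c.
- **3e:** If some $j\notin J^U$ has $\hat U_j(z)<P_j$, add it to $J^U$ and go to 3b.

**STEP 4:** If $\|z-P\|\le2\tau/(1-\gamma)$, return $\theta$.

**STEP 5:** Take a $j$ that maximizes $|z_j-P_j|$. If $z_j>P_j$, keep only the elements of $I_j$ above $\theta_j$. Otherwise keep only those below $\theta_j$. Go to STEP 1.

*Figure 1: The Implied Price Bisection algorithm*

---

## 4 Convergence Analysis

Write $\Lambda=\log_2(B+1)$. We prove that the algorithm stops within $n\Lambda+1$ iterations (theorem 1). We then prove that, for $\delta=0$, it returns an optimal policy after

$$O\big(n(n+s)\,m^3\Delta^3\Lambda^2+n^6\Lambda\big)\tag{4}$$

arithmetic operations and comparisons, and that a suitable $\delta>0$ gives polynomial time in the bit model (theorem 2).

### 4.1 Outline of the Proofs

The value function of a suboptimal threshold policy need not be concave, which makes it hard to compare with $V^*$. Passing to implied prices removes this obstacle: the trial policy becomes exactly optimal for another concave problem.

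Section 4.2 establishes this and shows that the optimal slopes of the two problems differ by strictly less than their prices do. At the tier with the largest price discrepancy, the error in the slopes is then too small to account for that discrepancy, and this locates the true threshold. Section 4.3 shows that implied prices can be computed without visiting the individual levels. Sections 4.4 and 4.5 prove the two theorems, and section 4.6 gives extensions and limits.

### 4.2 The Slope Operator and the Implied Prices

For $z\in\mathbb R^n$, let $\mathcal P(z)$ be the problem in which $u_w$ is replaced by the function $u^z_w$ defined as follows. For $0\le k\le a_w+b_w$, the number $u^z_w(b_w-k)$ is $u_w(b_w)$ plus the sum of the $k$ largest price entries of state $w$. Concavity gives $u^P=u$, so $\mathcal P(P)$ is the original problem. Also,

$$|u^z_w(x)-u_w(x)|\le(a_w+b_w)\|z-P\|.\tag{5}$$

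Define the slope operator

$$(H_zv)_w(r)=g_w(r)+\sum_{w'}\Gamma_{ww'}\,\sigma_{w'}(v,z)[r+b_{w'}].$$

Order statistics are 1-Lipschitz in the maximum norm, so

$$\|H_zv-H_{z'}v'\|\le\gamma\max\{\|v-v'\|,\|z-z'\|\}.\tag{6}$$

Thus $H_z$ has a unique fixed point $v^z$. We write $v^*=v^P$.

**Proposition 1.**

*(a) The optimal post-decision value functions of $\mathcal P(z)$ are concave, with slopes $v^z$.*

*(b) If every list $\lambda^\theta_w(v^z,z)$ is nonincreasing, then $\pi^\theta$ is optimal for $\mathcal P(z)$.*

*(c) For all $z$ and $z'$, $\ \|v^z-v^{z'}\|\le\gamma\|z-z'\|$.*

*Proof.* Let $V_w$ be concave with slopes $v_w$. Put $y=R+x$ and $k=b_w-x$. Feasible trades correspond to pairs with $0\le y\le B$, $0\le k\le a_w+b_w$ and $y+k=R+b_w$. The quantity $u^z_w(x)+V_w(R+x)$ equals $u_w(b_w)+V_w(0)$ plus the $y$ largest slopes and the $k$ largest price entries. Consequently,

$$\max_x\{u^z_w(x)+V_w(R+x)\}=u_w(b_w)+V_w(0)+\sum_{i=1}^{R+b_w}\sigma_w(v,z)[i].\tag{7}$$

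This is concave in $R$, with slope $\sigma_w(v,z)[r+b_w]$ at $r$. The Bellman operator therefore preserves concavity and acts on slopes as $H_z$. Value iteration from zero proves (a).

If the $\theta$-lists are sorted, the decision of $\pi^\theta$ attains the maximum in (7). This proves (b).

For (c), let $e=\|v^z-v^{z'}\|$. By (6), $e\le\gamma\max\{e,\|z-z'\|\}$. Since $\gamma<1$, it follows that $e\le\gamma\|z-z'\|$. ∎

**Proposition 2.** *For every $\theta$, system (3) has a unique solution $z^\theta$. It satisfies $v^{\theta,z^\theta}=v^{z^\theta}$, the lists $\lambda_w^\theta(v^{z^\theta},z^\theta)$ are nonincreasing, and*

$$v^{z^\theta}_{w_j}(\theta_j+1)\le z^\theta_j\le v^{z^\theta}_{w_j}(\theta_j).\tag{8}$$

*In particular, $\pi^\theta$ is optimal for $\mathcal P(z^\theta)$.*

*Proof.* The argument for proposition 1(c), applied to (2), gives

$$\|v^{\theta,z}-v^{\theta,z'}\|\le\gamma\|z-z'\|.\tag{9}$$

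So the right side of (3) is a $\gamma$-contraction in $z$, and (3) has exactly one solution.

Let $\mathcal C$ be the closed set of arrays $v$ that are nonincreasing in $r$ and satisfy $\|v\|\le M$. For $v\in\mathcal C$, set

$$z_j(v)=\operatorname{med}\{v_{w_j}(\theta_j+1),P_j,v_{w_j}(\theta_j)\}.$$

Each $z_j(v)$ lies between the slopes on the two sides of its gap. Within a gap, these numbers are ordered in the same way as the true prices. Hence $\lambda^\theta_w(v,z(v))=\sigma_w(v,z(v))$.

Since $g$ is nonincreasing in $r$ and $\|g\|+\gamma M\le M$, the map $v\mapsto H_{z(v)}v$ takes $\mathcal C$ into itself. It is a contraction by (6). Let $\tilde v\in\mathcal C$ be its fixed point, and let $\tilde z=z(\tilde v)$.

By definition, $\tilde v=v^{\tilde z}$. Because the two lists agree, $\tilde v$ also solves (2), so $\tilde v=v^{\theta,\tilde z}$. Thus $\tilde z$ solves (3), and (8) holds. Proposition 1(b) gives the optimality of $\pi^\theta$. ∎

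### 4.3 Technical Elements

The following three lemmas are proved in the appendix. The first says that admissibility survives the elimination of variables.

**Lemma 1.** *Suppose every component of $f(y,x)$ is admissible. Then $y=f(y,x)$ has a unique solution $y=\phi(x)$, and the components of $\phi$ are admissible. If $\hat f$ is also admissible and is componentwise $e$-close to $f$, then its solution is $e/(1-\gamma)$-close to $\phi$.*

The second implements STEP 2.

**Lemma 2.** *Given $\theta$, the affine functions $U_j$ and $L_j$ can be computed with $O((n+s)m^3\Delta^3\Lambda)$ arithmetic operations. The same holds for any $O(n)$ sums $\sum_{r\le R}v_w^{\theta,z}(r)$. For rational data and $\delta>0$, STEP 2 can be carried out, and each such sum approximated within $R\delta$ on the cube $\|z\|\le M$, in time polynomial in the input length, $\Delta$ and $\log(1/\delta)$.*

The third justifies STEP 3.

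**Lemma 3.** *STEP 3 solves at most $(n+1)^2$ linear systems and ends with $\|z-z^\theta\|\le\tau$.*

### 4.4 Finite Convergence of the Thresholds

**Theorem 1.** *For every $\delta\ge0$, the algorithm stops after at most $n\lfloor\Lambda\rfloor+1$ iterations. The thresholds it returns satisfy*

$$\|z^\theta-P\|\le\frac{9\delta}{(1-\gamma)^3}.\tag{10}$$

*Proof.* Let $\theta^*_j$ be the number of indices $r\in\{1,\dots,B\}$ with $v^*_{w_j}(r)>P_j$. The proof has two parts.

**Part 1: the cut.** Take any $\theta$ and put $\eta=\|z^\theta-P\|$. We claim that

$$z^\theta_j-P_j>\gamma\eta\ \Longrightarrow\ \theta^*_j>\theta_j,\qquad\quad P_j-z^\theta_j>\gamma\eta\ \Longrightarrow\ \theta^*_j<\theta_j.\tag{11}$$

Suppose that $z_j^\theta-P_j>\gamma\eta$. By (3) and (8), $z^\theta_j$ is the projection of $P_j$ onto the interval in (8). Since it exceeds $P_j$, it is the lower endpoint $v^{z^\theta}_{w_j}(\theta_j+1)$. This forces $\theta_j<B$, because $-M\le P_j$. By proposition 1(c),

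$$v^*_{w_j}(\theta_j+1)\ge v^{z^\theta}_{w_j}(\theta_j+1)-\gamma\eta=z^\theta_j-\gamma\eta>P_j.$$

The slopes $v^*_{w_j}$ are nonincreasing, so $\theta^*_j\ge\theta_j+1$.

Suppose instead that $P_j-z_j^\theta>\gamma\eta$. Then $z^\theta_j=v^{z^\theta}_{w_j}(\theta_j)$ and $\theta_j\ge1$. Hence $v^*_{w_j}(\theta_j)\le z^\theta_j+\gamma\eta<P_j$, so $\theta_j^*\le\theta_j-1$. This proves (11).

**Part 2: the count.** We show by induction that $\theta^*_j\in I_j$ for every $j$ throughout the run. This holds initially. Suppose that the algorithm reaches STEP 5, and let $\hat\eta=\|z-P\|>2\tau/(1-\gamma)$.

By lemma 3, $\eta\le\hat\eta+\tau$. For the selected tier, $z^\theta_j-P_j$ has the same sign as $z_j-P_j$, and

$$|z^\theta_j-P_j|\ge\hat\eta-\tau>\gamma(\hat\eta+\tau)\ge\gamma\eta.$$

By (11), the part of $I_j$ that is kept contains $\theta^*_j$.

Each cut leaves at most half of $I_j$, and $I_j$ never becomes empty. Each tier is therefore selected at most $\lfloor\Lambda\rfloor$ times, which bounds the number of iterations. At termination, $\eta\le\tau+2\tau/(1-\gamma)\le3\tau/(1-\gamma)$, which is (10). ∎

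### 4.5 Optimality of the Decisions and Running Time

**Theorem 2.** *Assume (A1) and (A2).*

*(a) With $\delta=0$, the algorithm returns an optimal policy using the number of arithmetic operations and comparisons given in (4).*

*(b) For rational data written in binary and $\varepsilon\in(0,1)$, an $\varepsilon$-optimal threshold policy can be computed in the bit model in time polynomial in the input length, $\Delta$ and $\log(1/\varepsilon)$.*

*Within the same bounds one can compute any specified value $Q^*_w(R)$, exactly in case (a) and within $\varepsilon$ in case (b).*

*Proof.* Let $D=2B+4\Delta$. This bounds both $a_w+b_w$ and $R+b_w$. In case (b), take

$$\delta=\frac{\varepsilon(1-\gamma)^4}{19D}.$$

Let $\theta$ be the output, and let $\eta=\|z^\theta-P\|$.

By proposition 2, $\pi^\theta$ is optimal for $\mathcal P(z^\theta)$. By (5), the value of any policy in that problem differs from its true value by at most $D\eta/(1-\gamma)$. Using (10), the loss of $\pi^\theta$ is at most

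$$\frac{2D\eta}{1-\gamma}\le\frac{18D\delta}{(1-\gamma)^4}.$$

This is zero in case (a) and less than $\varepsilon$ in case (b).

By lemmas 2 and 3, one iteration takes $O((n+s)m^3\Delta^3\Lambda+n^5)$ operations. Theorem 1 then gives (4). In case (b), $\log(1/\delta)$ is polynomial in the input length and $\log(1/\varepsilon)$. Every system in STEP 3 is assembled directly from the output of STEP 2, so it can be solved exactly in polynomial time. Only the integer intervals $I_j$ pass from one iteration to the next, so the numbers do not grow.

It remains to compute values. Let

$$S_w(R)=u_w(b_w)+\sum_{i\le R+b_w}\sigma_w(v^*,P)[i].$$

By (1) and (7),

$$Q^*_w(R)=V^*_w(0)+S_w(R),\qquad V^*(0)=h(0)+\Gamma\big(V^*(0)+S(0)\big).\tag{12}$$

By propositions 1(c) and 2, $\sigma_w(v^*,P)$ is entrywise within $\eta$ of $\lambda^\theta_w(v^{z^\theta},z^\theta)$. By (9), the latter is entrywise within $\eta$ of $\lambda^\theta_w(v^{\theta,P},P)$. We use this last list in place of the first.

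Equations (12) require at most $n+1$ nonempty sums of slopes, because a state without tiers needs none at $R=0$. Lemma 2 supplies them, and gives each required $S_w(R)$ within $D(2\eta+\delta)$. Solving (12) gives $Q_w^*(R)$ with error at most

$$\frac{D(2\eta+\delta)}{1-\gamma}\le\frac{19D\delta}{(1-\gamma)^4}.\qquad∎$$

The numbers in part (a) can have exponentially many digits, as can the optimal values themselves. We do not claim exact optimality in polynomial time in the bit model.

### 4.6 Extensions and Limits

The next corollary collects four consequences. In it, *polynomial* means polynomial in the input length, $\Delta$ and $\log(1/\varepsilon)$, unless stated otherwise. Its proof is in the appendix.

**Corollary 1.**

*(a) (Average reward.) Suppose the information chain is irreducible, some state permits buying and some state permits selling. A threshold policy whose long-run average reward is within $\varepsilon$ of the optimum can be found in polynomial time.*

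*(b) (Unbounded storage.) Suppose $a_w,b_w\le\Delta$ for all $w$, and $B=\infty$. A policy that is $\varepsilon$-optimal from a given initial level can be found in polynomial time.*

*(c) (Flows in binary.) Suppose trades are unlimited, and all $u_w$ and $h_w$ are $K$-Lipschitz. A policy that loses at most $3\varepsilon K\Delta/(1-\gamma)$ from level $0$ can be found in time polynomial in the input length and $1/\varepsilon$, with $\Delta$ written in binary.*

*(d) (Estimated transitions.) Suppose $a_w,b_w\le\Delta$ for all $w$. Let $\hat\Gamma\ge0$ have row sums at most $\gamma$, and let $\xi=\max_w\sum_{w'}|\Gamma_{ww'}-\hat\Gamma_{ww'}|$. Any policy that is optimal for $\hat\Gamma$ is $2\Delta M\xi/(1-\gamma)^2$-optimal for $\Gamma$.*

Part (d) covers the setting in which the distribution is unknown. The information is exogenous, so its transitions can be estimated under any policy, and the accuracy required does not depend on $B$.

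Neither concavity nor the polynomial dependence on $\Delta$ can be removed from theorem 2(b) unless P = NP.

**Proposition 3.** *Consider computing a specified value $Q^*_w(R)$ within $\varepsilon$, where $\varepsilon$ is written in binary.*

*(a) Under (A1) and (A2), this problem is #P-hard if $\Delta$ is written in binary.*

*(b) If the functions $u_w$ need not be concave, it is NP-hard even when $\Delta$ and $1/\varepsilon$ are polynomially bounded.*

Part (a) is a version of the hardness result of Halman et al. (2009). Part (b) uses the residue encoding of Stockmeyer & Meyer (1973). Both are proved in the appendix.

## 5 An Inventory System Application

### 5.1 Problem Description

We take the stationary, infinite-horizon version of the inventory system in Nascimento & Powell (2007, section 5). We add a warehouse capacity $B$ and a linear holding cost.

A Markov chain with $k$ states and transition matrix $\Pi$ determines a selling price $P^s_w$, a replenishment price $P^r_w$, a demand $D_w$ and an order limit $M_w$. In each period the manager first sells at most $\min\{D_w,R\}$ units, and unmet demand is lost. The manager then buys at most $M_w$ units. The discount factor is $\beta<1$.

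### 5.2 Verification of the Assumptions

**Corollary 2.** *Let $\Delta\ge1$ bound all demands and order limits. An optimal policy for the inventory system can be found in at most $2k\Lambda+1$ iterations and $O(k^5\Delta^3\Lambda^2+k^6\Lambda)$ arithmetic operations, for every $\beta<1$.*

*Proof.* Split each information state $w$ into a selling state and a buying state. In the selling state, take $u(x)=-P^s_wx$ on $[-D_w,0]$ and $h=0$. It leads to the buying state with weight one. In the buying state, take $u(x)=-P^r_wx$ on $[0,M_w]$, and let $h$ be minus the holding cost. It leads to the selling state of $w'$ with weight $\beta\Pi_{ww'}$.

The rows of $\Gamma^2$ sum to $\beta$, so the rescaling of section 2 applies. Assumptions (A1) and (A2) hold with $m=2k$, $n\le2k$ and $s=0$. Apply theorems 1 and 2. ∎

The output is one protection level and one order-up-to level for each information state. No ordering of the prices is needed, the order limits may bind, and the chain may mix arbitrarily slowly.

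## 6 Conclusions

For the class studied here, concavity removes the computational burden of both a large asset space and a long horizon. Each threshold policy solves the problem exactly for some prices. Comparing those prices with the true ones halves the range of one threshold, so optimization costs only about $n\log_2B$ times as much as one evaluation of implied prices.

Three questions remain open. The first is whether exactly optimal thresholds can be computed in polynomial time in the bit model. The second is whether, for flows written in binary, the additive guarantee of corollary 1(c) can be made relative without a polynomial dependence on the horizon. The third is whether a polynomial algorithm exists when trading rates or losses depend on the asset level.

## A Appendix

***Proof of lemma 1.*** The map $f(\cdot,x)$ is a $\gamma$-contraction. Its fixed point is the limit of the sequence $\phi_0=0$, $\phi_{k+1}(x)=f(\phi_k(x),x)$. By induction, each component of $\phi_k$ has nonnegative coefficients with sum at most $\gamma$ and maps the cube into $[-M,M]$. These properties pass to the limit.

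For $\|x\|\le M$, both solutions lie in the cube. Hence

$$\|\phi(x)-\hat\phi(x)\|\le e+\gamma\|\phi(x)-\hat\phi(x)\|.\qquad∎$$

***Proof of lemma 2.*** We show that (2) is banded and piecewise translation invariant, and then eliminate long stretches by doubling.

*Bandwidth.* Suppose position $r+b_w$ of the $\theta$-list of $w$ holds the slope $v_w(r')$. Let $J$ be the set of tiers of $w$ with $\theta_j<r'$. Then $r'+\sum_{j\in J}\ell_j=r+b_w$, so $r'-r=d_+-d_-$. Here $d_+$ is the total length of the tiers in $[0,b_w]$ that are outside $J$, and $d_-$ is the total length of the tiers in $[-a_w,0]$ that are in $J$.

By (A1), each of $d_+$ and $d_-$ lies in $[0,\Delta]\cup[B+\Delta,B+2\Delta]$. Thus $|r'-r|$ is either at most $\Delta$ or at least $B$. The second case is impossible, since $r,r'\in\{1,\dots,B\}$.

*Translation invariance.* The $\theta$-list of a state with $k$ tiers consists of at most $2k+1$ runs. Each run is a price block or a sequence of consecutive slopes. Also, $g$ changes at no more than $s$ indices. We can therefore split $\{1,\dots,B\}$ into at most $2n+s+1$ intervals, on each of which the equations (2) are translates of one another.

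Group the indices into *layers* of $\Delta$ consecutive values, padding the last layer with unused variables if necessary. A layer has $N=m\Delta$ unknowns, and $n\le4N$. Its equations involve only itself, the two adjacent layers and $z$.

Mark every layer that contains an endpoint of one of the intervals, an index $\theta_j$ or $\theta_j+1$, or the upper limit of a requested sum. This marks $O(n+s)$ layers, including the first and the last. A maximal sequence of unmarked layers is a *stretch*. All layers of a stretch have the same equations.

*Doubling.* Fix a stretch and consider $k$ consecutive layers obeying its equations. Let $T_k$ express their first layer, their last layer and the average of their $k$ layers as affine functions of $z$ and the two bordering layers. By lemma 1, $T_k$ exists and is admissible.

We obtain $T_1$ from one linear system. To obtain $T_{k+k'}$, place the two groups side by side. The upper border of the lower group is the first layer of the upper group, and the lower border of the upper group is the last layer of the lower group. The new average is a convex combination of the two old ones. This gives an admissible system in $5N$ unknowns, which is solved in $O(N^3)$ operations. At most $2\Lambda$ steps of the form $k\to2k$ or $k\to k+1$ reach the length of the stretch.

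Finally, take as unknowns the marked layers, together with the first, last and average layers of every stretch. They satisfy an admissible block tridiagonal system with $O(n+s)$ blocks, each of size at most $3N$. Block elimination solves it in $O((n+s)N^3)$ operations, and lemma 1 guarantees that the pivot blocks are invertible.

The solution contains every $U_j$ and $L_j$ that is not one of the constants $\pm M$. Each requested sum is a nonnegative combination of its components, with total weight $R$. This proves the operation count.

*Rounding.* In the bit model, solve each system exactly and then round all coefficients toward zero, keeping $p$ binary places. This preserves admissibility. On the cube, it changes each function by at most $\rho=2^{-p}(1+M(2N+n))$.

No result depends on a chain of more than $k_0=\lceil2\Lambda\rceil+2$ successive solves. By lemma 1, each solve turns an error $e$ into at most $e/(1-\gamma)+\rho$. The final error is therefore at most $k_0\rho(1-\gamma)^{-k_0}$. This is at most $\delta$ for

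$$p=O\Big(\Lambda\log\frac2{1-\gamma}+\log\frac{MN}{\delta}\Big),$$

which is polynomial. ∎

***Proof of lemma 3.*** The set $J^U$ grows at most $n$ times, and $J^L$ grows at most $n$ times for each $J^U$. This bounds the number of systems. By lemma 1, every solution satisfies $\|z\|\le M$.

We use the following fact. If $G$ is a monotone contraction and $G(z)\ge z$, then the fixed point of $G$ is at least $z$. The same holds with both inequalities reversed.

Fix $J^U$. By this fact, each addition to $J^L$ increases $z$, so the members of $J^L$ keep the property $\hat L_j(z)>P_j$. On reaching 3e, the vector $z$ is therefore the fixed point of the monotone contraction

$$G_j(z)=\begin{cases}\hat U_j(z),&j\in J^U,\\ \max\{\hat L_j(z),P_j\},&j\notin J^U.\end{cases}$$

An index added in 3e has $\hat U_j(z)<P_j\le z_j$. These fixed points thus decrease from one visit to 3e to the next, and the members of $J^U$ keep the property $\hat U_j(z)<P_j$ at those visits. At termination, each $j$ satisfies one of the following:

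$$z_j=\hat U_j(z)<P_j;\qquad\quad z_j=\max\{\hat L_j(z),P_j\}\ \text{ and }\ \hat U_j(z)\ge P_j.$$

In both cases $z_j$ lies between $\hat L_j(z)$ and $\hat U_j(z)$. If $\hat L_j(z)\le\hat U_j(z)$, then $z_j=\operatorname{med}\{\hat L_j(z),P_j,\hat U_j(z)\}$.

We now show that $v=v^{\theta,z}$ is almost nonincreasing. Put

$$\kappa=\max_w\ \max_{0\le r\le r'\le B+1}\big(v_w(r')-v_w(r)\big)\ge0.$$

Then $\hat L_j(z)-\hat U_j(z)\le\kappa+2\delta$. We claim that, in each list $\lambda_w^\theta(v,z)$, a later entry exceeds an earlier one by at most $\kappa+2\delta$.

Suppose first that both entries are prices in the same gap. If $\hat L\le\hat U$ in that gap, they are medians and appear in nonincreasing order. Otherwise both lie in $[\hat U,\hat L]$, and the claim again holds.

For any other pair, note that each price entry is within $\delta$ of the interval spanned by the two slopes bordering its gap. Hence there are indices $r\le r'$ such that the earlier entry is at least $v_w(r)-\delta$ and the later entry is at most $v_w(r')+\delta$. This proves the claim.

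Since $g$ is nonincreasing, (2) gives $v_w(r')-v_w(r)\le\gamma(\kappa+2\delta)$ for $1\le r\le r'\le B$. Pairs involving $0$ or $B+1$ contribute nothing positive to $\kappa$, because $\|v\|\le M$. Thus $\kappa\le\gamma(\kappa+2\delta)$, that is,

$$\kappa+2\delta\le\frac{2\delta}{1-\gamma}.$$

It follows that each $z_j$ is within $2\delta/(1-\gamma)$ of $\operatorname{med}\{\hat L_j(z),P_j,\hat U_j(z)\}$. So $z$ satisfies (3) with an error of at most $3\delta/(1-\gamma)$. The right side of (3) is a $\gamma$-contraction, and hence $\|z-z^\theta\|\le3\delta/(1-\gamma)^2=\tau$. ∎

***Proof of corollary 1.*** (a) Let $p$ be the smallest positive transition probability, and let $K\ge1$ bound the absolute contribution in a period. The next visit to any given information state occurs within $mp^{-m}$ periods in expectation. By trading one unit at suitable visits and otherwise waiting, the manager can reach any state from any other in expected time at most $E=(B+1)mp^{-m}$.

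For every discount factor, this gives $\max Q^*-\min Q^*\le2KE$. Indeed, the journey costs at most $KE$, and the delay changes the continuation value by at most $(1-\gamma)E\|Q^*\|\le KE$.

The average reward of a stationary policy is $1-\gamma$ times an average of its discounted values. Some stationary policy is average optimal, so the optimal average reward is at most $(1-\gamma)\max Q^*$. A stationary policy that is $\varepsilon/2$-optimal for the discounted problem has average reward at least $(1-\gamma)(\min Q^*-\varepsilon/2)$. It suffices to apply theorem 2(b) with $1-\gamma=\varepsilon/(4KE)$, a number of polynomial length.

(b) Let $R_0$ be the initial level, and let $K$ bound $|u_w|$, $|h_w(0)|$ and $|g_w|$. Consider following an optimal policy for $T$ periods and never trading afterwards. The level stays at most $R_0+\Delta T$, and the loss is at most

$$2K\sum_{t\ge T}\gamma^t\big(2+R_0+\Delta(t+1)\big).$$

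This is below $\varepsilon/2$ for some $T$ of polynomial binary length. Apply theorem 2(b) with $B=R_0+\Delta T$ and accuracy $\varepsilon/2$.

(c) Restrict the levels to multiples of $q=\max\{1,\lfloor\varepsilon\Delta\rfloor\}$. If $B<q$, the restricted problem has a single policy. Otherwise, measured in units of $q$, it satisfies (A1) and (A2) with flow bound $\lceil\Delta/q\rceil\le2/\varepsilon+1$ and at most $2s$ holding breakpoints.

Rounding down the levels visited by an optimal policy changes each level and each trade by at most $q-1\le\varepsilon\Delta$. The restriction therefore loses at most $2\varepsilon K\Delta$ per period. Solve the restricted problem within $\varepsilon K\Delta$ using theorem 2(b).

(d) Let $\hat v$ be the optimal slopes for $\hat\Gamma$. The operator $H_P$ preserves the cube $\|v\|\le M$, so $\|v^*\|\le M$. Comparing the two fixed point equations gives

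$$\|v^*-\hat v\|\le M\xi+\gamma\|v^*-\hat v\|.$$

Two feasible trades differ by at most $2\Delta$. A decision that is greedy for $\hat v$ thus falls short of the maximum in (1) by at most $2\Delta\|v^*-\hat v\|\le2\Delta M\xi/(1-\gamma)$. Summing the discounted shortfalls proves the claim. ∎

***Proof of proposition 3.*** (a) Take positive integers $d_1,\dots,d_k$ and an undiscounted horizon of $k$ periods. In period $t$, independently with probability $1/2$, the manager may sell up to $d_t$ units at price one. Let $X$ be the total demand.

The optimal value from level $R$ is $\varphi(R)=\mathbb E\min\{R,X\}$, and

$$2\varphi(R)-\varphi(R-1)-\varphi(R+1)=\mathbb P(X=R).$$

Three values with accuracy $2^{-k-4}$ therefore determine the number of subsets of $d_1,\dots,d_k$ with sum $R$. Computing this number is #P-hard. The rescaling of section 2 changes the values only by known factors.

(b) Take a 3-CNF formula with $c$ clauses and $k$ variables. Let $p_1,\dots,p_k$ be the first $k$ primes, and let $B=\prod_ip_i$. A level $R$ encodes the assignment in which variable $i$ is true exactly when $p_i$ divides $R$. Every assignment is encoded by some level in $[0,B]$. Whether $R$ satisfies a clause $C$ depends only on $R$ modulo $q_C$, the product of the primes of its variables.

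Use a starting state $o$ and two states $C'$ and $C''$ for each clause, with the following contributions.

- In $o$, the trades are $-1$ and $0$, and the contributions are zero.
- In $C'$, the trades lie in $[-q_C,0]$. Here $u=0$ at the two endpoints, $u=-1$ elsewhere, and $h=0$.
- In $C''$, the trades lie in $[-q_C,0]$. Here $u(x)=1$ if the level $-x$ satisfies $C$, $u(x)=0$ otherwise, and $h(R)=-R$.

In each period the chain leaves $o$ with probability $\rho$, moving to a uniformly random $C'$. It moves from $C'$ to $C''$ with probability $\rho$ per period. The process ends after $C''$. Take

$$\rho=\frac1{16cB(B+1)},\qquad 1-\gamma=\frac{\rho}{16c},$$

and start at $(o,B)$. All data have polynomial length, and $\Delta=\max_Cq_C$ is polynomially bounded.

Suppose the formula is satisfiable. The manager descends in $o$ to a satisfying level, reduces it modulo $q_C$ in $C'$, and sells the remainder in $C''$ to earn one. The probability that either of the first two stays lasts fewer than $B$ periods is at most $2B\rho$, and the payoff is then at least $-B$. The expected time to reach $C''$ is $2/\rho$. The value is therefore at least

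$$1-2B\rho(B+1)-\frac{2(1-\gamma)}{\rho}=1-\frac1{4c}.$$

Suppose the formula is unsatisfiable. With probability at least $1/c$, the level on leaving $o$ violates the clause that is drawn. Changing its residue in $C'$ costs one, which is at least the discounted reward available later. If the residue is unchanged, the contribution in $C''$ is at most zero. The value is therefore at most $1-1/c$.

An estimate within $1/(4c)$ distinguishes the two cases. ∎
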